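# Dimension-Free Bounds on Data-Aware Sensitivity for Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-aware sensitivity verification looks for two realistic inputs that differ only in given features and receive different labels from a tree ensemble. Varshney et al. model realism by a product of marginals together with a list of forbidden boxes, called cavities. We ask how many features can have *frequent* counterexample pairs under such a model. The cavities may remove all but an exponentially small part of the space, yet we show that only their width matters, and not their number.

For trees of depth $D$ and cavities of width $w$, at most $O(wD^2\varepsilon^{-2}\log^2(2/\varepsilon))$ features have sensitivity rate at least $\varepsilon$, and $\Omega(wD^2\varepsilon^{-2})$ can occur. For decision stumps the upper bound is $w/\varepsilon^2$. For $T$ trees, the largest possible sum of the rates is $\Theta(\min\{TD,\sqrt{TD(D+w)}\})$. Our main tool decomposes the solution set of an arbitrary width-$w$ CNF into weighted subcubes. It extends the recently proved Gotsman–Linial bound from the Boolean cube to every such solution set, optimally up to one logarithm.

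## 1 Introduction

A tree ensemble is sensitive to a set of features if changing those features alone can change its prediction. Two inputs that show this form a counterexample pair [1]. Varshney et al. [15] observed that solvers often return pairs far from the data, and proposed two remedies. The first prefers inputs that are likely under the product of the empirical marginals. The second excludes *cavities*: boxes, defined on at most $w$ features, that contain no data. Their best results combine the two.

One pair does not tell an auditor whether the behaviour is rare or typical. The two remedies, however, also define a probability distribution, namely the product of marginals conditioned on avoiding the cavities. Draw an input from it and redraw one feature from its marginal. The *sensitivity rate* of that feature is the probability of obtaining a counterexample pair outside the cavities. This leads to our question: **how many features can have a large sensitivity rate at the same time?**

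To see the role of the cavities, let $n$ stumps compute the majority of $n$ fair bits, with $n$ odd. Without cavities, each feature has rate $\Theta(1/\sqrt n)$. Cavities of width $n$ can confine the input to the two middle layers of the cube, and then every feature has rate above $1/4$. Soft pairwise penalties, such as the weight $\exp(-\lambda(\sum_i x_i-n/2)^2)$, concentrate on the same layers. One might therefore expect that enough narrow cavities could also make all the rates large. We prove that they cannot. Our contributions are:

- We construct depth-$D$ ensembles and width-$w$ cavities for which $\Omega(wD^2/\varepsilon^2)$ features have rate at least $\varepsilon$ (Theorem 3.2).
- We determine the largest sum of rates for $T$ trees, up to an absolute constant, for all $T,D,w$ (Theorems 3.2 and 4.2).
- We show that any $A\sqrt n$ bound on total influence that holds on all subcubes transfers to every width-$w$ CNF, at a cost of $\sqrt w$ and a logarithm (Theorem 5.2). Hence the first construction is optimal up to a factor $O(\log^2(2/\varepsilon))$, whatever the numbers of features, trees and cavities (Theorem 5.3).
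- We extend the bounds to multi-class ensembles (Theorem 6.1).

**Related Work.** Naik et al. [10] give algorithms that count the sensitive regions of a given ensemble. Our question is extremal and concerns all ensembles at once.

On the uniform cube without cavities, the sum of the rates is half the total influence. For halfspaces its maximum order is $\sqrt n$ [11]. Gotsman and Linial [5] conjectured $O(D\sqrt n)$ for signs of degree-$D$ polynomials. Kane [7] obtained the right exponent of $n$, and a preprint of OpenAI [12] proves the conjectured order. Applied directly to a conditioned distribution, these bounds must be divided by the probability of the conditioning event, which may be exponentially small.

The closest transfer result we know is by Chandrasekaran et al. [3]. Using mixtures of product measures, they move noise sensitivity bounds to Ising models whose interaction matrix has bounded operator norm. Our constraints are hard, a variable may occur in any number of them, and the support may be disconnected.

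We use several earlier ideas. The reduction from product spaces to the cube follows Blais et al. [2], with features grouped as in Peres [14]. The second-moment step in Section 4 comes from Diakonikolas et al. [4]. Kim et al. [9] apply that step, and a randomized covering argument, to sparse quadratic threshold functions. Critical clauses come from Paturi et al. [13], and restrictions of rate about $1/w$ from Håstad [6]. The step that doubles or discards a weight is the classical "Russian roulette" of Monte Carlo simulation.

**Organization of the Paper.** Section 2 fixes notation. Section 3 defines the rate and gives the lower bounds. Section 4 bounds the rates by the number of trees. Section 5 develops the decomposition and removes the dependence on that number. Section 6 treats several classes, and Section 7 concludes.

## 2 Preliminaries

An ensemble $\mathcal E$ consists of $T$ decision trees of depth at most $D$, with guards $X_f<\tau$ and real leaf values. Its score is the sum of the leaves reached. The label $\mathcal E(x)$ is $+1$ if the score is nonnegative and $-1$ otherwise. Throughout, $T,D,w\ge1$.

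A cavity of width at most $w$ is a box $\bigwedge_{i\le w}(lb_i\le X_{f_i}<ub_i)$. A *width-$w$ data model* $(\pi,\Omega)$ consists of a product distribution $\pi$ and the complement $\Omega$ of a finite union of such cavities, with $\pi(\Omega)>0$. Points of $\Omega$ are *admissible*.

For $y\in\{0,1\}^n$, write $y^i$ for $y$ with bit $i$ flipped, and $y^{ij}=(y^i)^j$. For a nonempty $S\subseteq\{0,1\}^n$ and a function $h$ on the cube, define
$$\mathrm{Inf}^S_i(h)=\Pr_{y\in S}\big[y^i\in S,\ h(y)\ne h(y^i)\big],\qquad I^S(h)=\sum_i\mathrm{Inf}^S_i(h),$$
where $y$ is uniform. When $S$ is a subcube, $I^S(h)$ is the usual total influence of the restriction of $h$.

A *$w$-CNF set* is the nonempty solution set $S$ of a CNF whose clauses have at most $w$ literals, on distinct variables. Variable $i$ is *critical* at $y\in S$ if $y^i\notin S$. For each such pair we fix a clause $\Gamma(y,i)$ that $y^i$ falsifies. This clause contains variable $i$.

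We use two external results, in Theorems 5.3 and 6.1 only.

**Fact 2.1** ([12]). The sign of a polynomial of degree at most $D$ on $\{0,1\}^m$, with $\operatorname{sign}(0)=1$, has total influence at most $8D\sqrt m$.

**Fact 2.2** ([8]). The indicator of an intersection of $k\ge2$ halfspaces in $\{0,1\}^m$ has total influence $O(\sqrt{m\log k})$.

## 3 Sensitivity Rates and Lower Bounds

**Definition 3.1.** Let $F$ be a set of features. Draw $x^{(1)}$ from $\pi$ conditioned on $\Omega$. Obtain $x^{(2)}$ by redrawing the features in $F$ independently from their marginals under $\pi$. The *sensitivity rate* of $F$ is
$$\rho(F)=\Pr\big[x^{(2)}\in\Omega,\ \mathcal E(x^{(1)})\ne\mathcal E(x^{(2)})\big].$$
For a single feature we write $\rho(f)$.

Thus an admissible pair is weighted by a product of marginals, as in the utility function of [15], except that shared features are counted once. Requiring a confidence gap $g>0$, as in [15], can only lower the rate, so our upper bounds hold for every gap. The next theorem holds for every $g<1/2$ after the leaf values are scaled.

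**Theorem 3.2.** There is an absolute constant $c>0$ such that the following hold for all $w$ and $D$.

1. For $0<\varepsilon\le c$, some depth-$D$ ensemble and width-$w$ data model have at least $c\,wD^2/\varepsilon^2$ features of rate at least $\varepsilon$.
2. For every $T$, some depth-$D$ ensemble with at most $T$ trees and some width-$w$ data model satisfy $\sum_f\rho(f)\ge c\min\{TD,\sqrt{TD(D+w)}\}$.

*Proof.* Under $\pi$, all features are fair bits. For odd $k$, a *block* consists of $k$ bits constrained to contain $(k\pm1)/2$ ones. Its *value*, the number of ones minus $(k-1)/2$, is a fair bit. A given bit can be flipped without violating the constraint exactly when it is in the majority. This has probability above $1/2$, and the flip changes the value. So redrawing a bit changes the value admissibly with probability at least $1/4$.

We use the standard estimate $\Pr[\mathrm{Bin}(2r,1/2)=r+j]\ge c_0/\sqrt{r+1}$ for integers $0\le j\le\sqrt r$, where $c_0>0$ is absolute.

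(1) Let $k\ge w/2$ be the largest odd integer at most $w$. Take $2r+1$ disjoint blocks of $k$ features, and let $V$ be the sum of their values, an affine function of the features. Use the score
$$\prod_{j=0}^{D-1}\Big(V-r-j-\tfrac12\Big).$$
Each monomial of this polynomial is a tree of depth at most $D$. Changing the value of one block changes the label whenever the other values sum to $r+j$ with $0\le j<D$.

Put $r+1=\lfloor(c_0D/4\varepsilon)^2\rfloor$. For $\varepsilon\le c_0/4$ we have $D-1\le\sqrt r$. Hence every feature has rate at least $c_0D/(4\sqrt{r+1})\ge\varepsilon$. There are $k(2r+1)=\Omega(wD^2/\varepsilon^2)$ features.

(2) Put $u=\min\{T,\max\{1,w/D\}\}$. Let $k$ be the largest odd integer at most $u$, and $m$ the largest odd integer at most $T/k$. Then $k\ge u/3$ and $m\ge T/(3k)$.

Take $km$ disjoint groups of $D$ features. For each group, one tree outputs its parity as $\pm1$. Arrange the parities into $m$ blocks of size $k$. A block constraint is vacuous if $k=1$, and involves $kD\le w$ features otherwise. On admissible inputs each block contributes $\pm1$ to the score, and it decides the label when the other blocks are tied. So every feature has rate at least $c_0/(4\sqrt m)$, and
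$$\sum_f\rho(f)\ge \frac{c_0}{4}kD\sqrt m\ge\frac{c_0}{12}D\sqrt{uT}\ge\frac{c_0}{12\sqrt2}\min\{TD,\sqrt{TD(D+w)}\}.\qquad\square$$

Both models arise from a dataset. If the data are the admissible Boolean points, then the empirical marginals are fair by symmetry, and the cavities contain no data.

**Other ways to count pairs.** Suppose every marginal is discrete, with each possible value of mass at least $\alpha$. If an $\varepsilon$ fraction of admissible inputs belong to *some* admissible counterexample pair for $f$, then $\rho(f)\ge\alpha\varepsilon$. Our upper bounds therefore also cover this existential count, with $\alpha\varepsilon$ in place of $\varepsilon$.

For unrestricted marginals, it is essential that a redraw landing in a cavity counts as a failure. Let $n$ be odd, and let feature $i$ encode a uniform sign $\sigma_i$ and uniform symbols $c_{ij}\in[q]$ for $j\ne i$. Width-2 cavities can require $c_{ij}=c_{ji}$ whenever $\sigma_i=\sigma_j$. A sign pattern with $e$ equal pairs then has weight proportional to $q^{-e}$, so as $q\to\infty$ the mass concentrates on $\sum_i\sigma_i=\pm1$. Let stumps compute the majority of the signs. Redrawing any one feature *until the result is admissible* changes the label with probability tending to $(n+1)/(4n)$.

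## 4 An Upper Bound from the Number of Trees

We first reduce to Boolean features and uniform measures.

**Lemma 4.1.** Let $F_1,\dots,F_n$ be disjoint feature sets in a width-$w$ data model. There is a random pair $(S,h)$ such that $\rho(F_i)=\mathbb E\,\mathrm{Inf}_i^S(h)$ for all $i$. Here $S\subseteq\{0,1\}^n$ is a $w$-CNF set, and $h$ is the label function of an ensemble of $T$ trees of depth at most $D$ on $\{0,1\}^n$.

*Proof.* Draw $x_0,x_1$ independently from $\pi$. For $y\in\{0,1\}^n$, let $x(y)$ copy the features in $F_i$ from $x_{y_i}$, and all remaining features from $x_0$. Set $S=\{y:x(y)\in\Omega\}$ and $h(y)=\mathcal E(x(y))$. Each guard becomes a constant or a literal. Each cavity excludes either nothing or a subcube of codimension at most $w$.

For fixed $y$ and $i$, the point $x(y)$ has law $\pi$, and $x(y^i)$ is obtained from it by redrawing $F_i$. Summing over $y$ gives
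$$\mathbb E|S|=2^n\pi(\Omega),\qquad \mathbb E\big[|S|\,\mathrm{Inf}_i^S(h)\big]=2^n\pi(\Omega)\rho(F_i),$$
where an empty $S$ contributes zero. Reweight the law of $(S,h)$ by $|S|/\mathbb E|S|$. $\square$

**Theorem 4.2.** For $T$ trees of depth at most $D$, any width-$w$ data model, and disjoint feature sets $F_1,\dots,F_n$,
$$\Big(\sum_{i=1}^n\rho(F_i)\Big)^2\le w\min\{n,TD\}+3TD(D-1),\qquad\text{and}\qquad\sum_{i=1}^n\rho(F_i)\le TD.$$
In particular, an ensemble of stumps has at most $w/\varepsilon^2$ features of rate at least $\varepsilon$.

*Proof.* By Lemma 4.1 it suffices to bound $I^S(h)$. Let $p$ be the score on the cube. Let $P(y)$ be the set of variables tested along the $T$ paths of $y$, so that $|P(y)|\le m:=\min\{n,TD\}$. Flipping a variable outside $P(y)$ leaves the score unchanged, which proves the second bound.

Call an ordered pair $(i,j)$ with $i\ne j$ *linked at $y$* if a single tree tests both variables on $y$. At most $TD(D-1)$ pairs are linked at any point. Define $s_i(y)\in\{-1,0,1\}$ to be the sign of $p(y)-p(y^i)$ if $y,y^i\in S$ and the difference is nonzero, and $0$ otherwise.

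The two ends of an edge $\{y,y^i\}\subseteq S$ contribute $2$ to $\sum_yh(y)s_i(y)$ if their labels differ, and $0$ otherwise. Hence $I^S(h)=\mathbb E_{y\in S}[h(y)\sum_is_i(y)]$, and Cauchy–Schwarz gives
$$|S|\cdot I^S(h)^2\le\sum_{y\in S}\sum_{i,j}s_i(y)s_j(y).$$
The terms with $i=j$ contribute at most $m|S|$. Any other nonzero term has $y,y^i,y^j\in S$. We split these terms according to the fourth corner.

*Terms with $y^{ij}\in S$.* For fixed $(i,j)$, the four corners of the square together contribute
$$\big(s_i(y)-s_i(y^j)\big)\big(s_j(y)-s_j(y^i)\big)\le4.$$
In each tree, the four paths coincide up to the first test of $i$ or $j$. So if $(i,j)$ is linked at no corner, each tree depends on at most one of the two variables on this square. Then $p$ is additive on the square and the contribution is $0$. Otherwise $(i,j)$ is linked at two or more corners, because flipping the variable whose first test comes later preserves the link. These terms therefore contribute at most $2TD(D-1)|S|$.

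*Terms with $y^{ij}\notin S$.* Each is at most $1$, and at most $TD(D-1)|S|$ of them have $(i,j)$ linked at $y$. For any other, put $z=y^i\in S$. Since $s_j(y)\ne0$, some tree tests $j$ on $y$. That tree does not test $i$ on $y$, so $j\in P(z)$. Also, $j$ is critical at $z$. The clause $\Gamma(z,j)$ is falsified by $y^{ij}$ and satisfied by $y^j$, so it contains $i$. There are thus $|S|$ choices of $z$, at most $m$ choices of $j$, and at most $w-1$ choices of $i$.

Adding up gives $I^S(h)^2\le m+3TD(D-1)+(w-1)m$. For the last statement, apply the bound with $D=1$ to the $n$ features of rate at least $\varepsilon$, which gives $(\varepsilon n)^2\le wn$. $\square$

Together with Theorem 3.2(2), this shows that the largest sum of rates is $\Theta(\min\{TD,\sqrt{TD(D+w)}\})$. Cavities that are no wider than the trees are deep do not change the order $D\sqrt T$.

## 5 A Weighted Subcube Decomposition

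For $D\ge2$, Theorem 4.2 weakens as trees are added. To remove this dependence, we partition $S$ at random into subcubes, on which Fact 2.1 applies.

A partition cuts many edges of $S$, and the cut edges could be exactly those where the label changes. We compensate by weighting the surviving directions, so that *every* edge of $S$ has the same expected weight. The difficulty is to keep these weights small.

**Lemma 5.1.** Let $S\subseteq\{0,1\}^n$ be a $w$-CNF set, let $t=1/(8w)$, and let $0<\theta\le1/4$. One can jointly sample a uniform point $y\in S$, a subcube $Q\subseteq S$, and weights $b_1,\dots,b_n$ with the following properties. The weight $b_i$ lies in $\{1,2,4,\dots\}$ if $i$ is free in $Q$, and is $0$ otherwise. Moreover:

- **(a)** Given $(Q,b)$, the point $y$ is uniform in $Q$.
- **(b)** $\mathbb E[b_i\mid y]=t$ whenever $y^i\in S$.
- **(c)** $\mathbb E\sum_i b_i^{\,2-2\theta}\le3tn/\theta$.

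No exponent $p>2$ is possible in (c). The 2-CNF set $\{0,e_1,\dots,e_n\}$ contains no square, so (b) at $y=0$ forces $\mathbb E\sum_ib_i^p\ge(tn)^p/(n+1)$.

### 5.1 The Procedure and Its Analysis

Draw $y$ uniformly from $S$. A variable is *live* if $b_i\ge1$ and *fixed* if $b_i=0$. Fixing $i$ sets $b_i=0$ and reveals $y_i$. At any time, $Q$ is the subcube that agrees with $y$ on the fixed variables.

A clause is *open* if some point of $Q$ falsifies it. Since $y$ satisfies every clause, an open clause has a live variable. Put
$$\beta_i=8\,b_i^{\,1-\theta},$$
and let the *price* of a clause be the product of $\beta_i$ over its live variables. All ties below are broken in a fixed order.

0. Independently for each $i$, set $b_i=1$ with probability $t$, and otherwise fix $i$.
1. While some open clause has exactly one live variable, fix that variable.
2. If no clause is open, stop. Otherwise choose an open clause $\Gamma$ of minimum price. Let $v$ be a live variable of $\Gamma$ of maximum weight, and let $L$ be the set of its other live variables. For each $l\in L$, toss an independent fair coin and either double $b_l$ or fix $l$. Return to step 1.

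A *round* is an execution of step 2 followed by step 1.

*Proof of Lemma 5.1.* Each round fixes a variable with probability at least $1/2$, so the procedure stops almost surely. At that point $Q\subseteq S$. The procedure reads $y$ only at fixed variables. Hence, given its transcript at any time, $y$ is uniform in $S\cap Q$. This proves (a).

For (c), define
$$W=\sum_ib_i^{\,2-2\theta},\qquad \Psi=\sum_{i\text{ critical at }y}\psi_i,\qquad \psi_i=\beta_i\prod_{j\in\Gamma(y,i),\,j\ne i}(1+\beta_j).$$
Condition on the transcript at the start of a round. Let $\kappa$ be the price of the chosen clause $\Gamma$, and let $k=|L|\ge1$. Step 1 cannot increase $W$ or any $\psi_i$.

**Claim 1.** *The expected increase of $W$ in the round is at most $4^{-k}\kappa/16$.*

The coin for $l$ multiplies $b_l^{\,2-2\theta}$ by $2^{1-2\theta}\le2$ in expectation. Every live variable has $\beta_i\ge8$, and $\beta_l\le\beta_v$. So the expected increase due to $l$ is at most
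$$b_l^{\,2-2\theta}\le\beta_l\beta_v/64\le\kappa/8^{k+1}.$$
Summing over $L$ and using $k2^{-k}\le1/2$ proves the claim.

**Claim 2.** *The expected decrease of $\Psi$ in the round is at least $\theta\,4^{-k}\kappa/2$.*

First condition also on $y$. The coin for $l$ multiplies $\beta_l$ by $2^{-\theta}\le1-\theta/2$ in expectation. Each $\psi_i$ is multilinear in the $\beta_j$ with nonnegative coefficients, so no $\psi_i$ increases in expectation.

If $i$ is live and critical at $y$, then $y^i\in Q$ falsifies $\Gamma(y,i)$, so this clause is open. Its price is at most $\psi_i$. By the choice of $\Gamma$,
$$\psi_i\ge\kappa\quad\text{for every live }i\text{ that is critical at }y.\tag{1}$$

Call $y\in S\cap Q$ *useful* if some $l\in L$ is critical at $y$, or if $y$ falsifies all the literals of $\Gamma$ on $L$. In the second case $y$ satisfies $\Gamma$ only through $v$, so $v$ is critical at $y$. A useful point therefore falls into one of three cases, and (1) applies in each.

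- Some $l\in L$ is critical. Then $\psi_l$ decreases in expectation by at least $\theta\kappa/2$.
- The literals on $L$ are false, and $\Gamma(y,v)$ contains some $l\in L$. Since $\beta_l\ge1$, the factor $1+\beta_l$ of $\psi_v$ is multiplied in expectation by at most $1-\theta/4$. So $\psi_v$ decreases in expectation by at least $\theta\kappa/4$.
- The literals on $L$ are false, and $\Gamma(y,v)$ contains no variable of $L$. The coins leave $\psi_v$ unchanged. With probability $2^{-k}$ they fix all of $L$. Then $\Gamma$ is open with $v$ as its only live variable, so step 1 fixes $v$ and $\psi_v$ becomes $0$. The expected decrease is at least $2^{-k}\kappa$.

In every case the expected decrease is at least $\theta\,2^{-k-1}\kappa$.

It remains to count useful points. Split $Q$ into $k$-dimensional subcubes whose free variables are $L$, and consider one that meets $S$. If it lies inside $S$, its point that falsifies the literals on $L$ is useful. If not, it has an edge from $S$ to the complement of $S$, and the end in $S$ is useful. Thus at least a $2^{-k}$ fraction of $S\cap Q$ is useful. Since $y$ is uniform in $S\cap Q$, Claim 2 follows.

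By the two claims, $\mathbb E[W+\Psi/(8\theta)]$ does not increase from one round to the next. After step 0,
$$\mathbb EW=tn,\qquad \mathbb E\Psi\le n\cdot8t(1+8t)^{w-1}\le8e\,tn.$$
So after any finite number of rounds,
$$\mathbb EW\le tn(1+e/\theta)\le3tn/\theta.\tag{2}$$
Fatou's lemma gives (c).

For (b), condition on a point $y$ with $y^i\in S$. Step 1 never fixes $i$, because an open clause whose only live variable is $i$ would be falsified by $y^i$. So $b_i$ changes only through the fair coins, and it is a martingale with initial mean $t$. By (2), its conditional $3/2$-moment is at most $3|S|tn/\theta$ at all times. It is therefore uniformly integrable, and its final mean is $t$. $\square$

### 5.2 Transferring Influence Bounds

**Theorem 5.2.** Let $h$ be a function on $\{0,1\}^n$ with $I^Q(h)\le A\sqrt{\dim Q}$ for every subcube $Q$, where $A>0$. For every $w$-CNF set $S$ and every integer $R\ge4$,
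$$I^S(h)\le R\big(10A\sqrt{wn}+12\,n\,2^{-R}\big).\tag{3}$$
In particular,
$$I^S(h)=O\Big(A\sqrt{wn}\,\log\Big(2+\frac{n}{wA^2}\Big)\Big).$$

*Proof.* Apply Lemma 5.1 with $\theta=1/R$. Let $\phi_i(y)$ indicate that $y^i\in S$ and $h(y)\ne h(y^i)$. By (b) and then (a),
$$t\,\mathrm{Inf}_i^S(h)=\mathbb E[b_i\phi_i(y)]=\mathbb E\big[b_i\,\mathrm{Inf}_i^Q(h)\big].$$

For any set $J$ of free variables of $Q$, averaging over the other free variables gives
$$\sum_{i\in J}\mathrm{Inf}_i^Q(h)\le\min\{A\sqrt{|J|},\,|J|\}.$$
Apply this to the sets $J_\ell=\{i:b_i=2^\ell\}$, and put $N_\ell=\mathbb E|J_\ell|$. By Jensen's inequality,
$$t\,I^S(h)\le A\sum_{0\le\ell<R}2^\ell\sqrt{N_\ell}+\sum_{\ell\ge R}2^\ell N_\ell.$$

Put $\nu_\ell=2^{\ell(2-2\theta)}N_\ell$, so that $\sum_\ell\nu_\ell\le3tnR$ by (c). For $\ell<R$ we have $2^\ell\sqrt{N_\ell}=2^{\ell\theta}\sqrt{\nu_\ell}\le2\sqrt{\nu_\ell}$. For $\ell\ge R$ we have $2^\ell N_\ell=2^{-\ell(1-2\theta)}\nu_\ell\le4\cdot2^{-R}\nu_\ell$. Cauchy–Schwarz now gives
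$$t\,I^S(h)\le2AR\sqrt{3tn}+12\,tnR\,2^{-R}.$$
Dividing by $t=1/(8w)$ and using $2\sqrt{24}<10$ proves (3). For the last statement, take $R=4+\lceil\log_2\max\{1,\sqrt{n/w}/A\}\rceil$, so that $12n2^{-R}\le A\sqrt{wn}$. $\square$

### 5.3 The Number of Frequently Sensitive Features

**Theorem 5.3.** Consider an ensemble of any number of trees of depth at most $D$, and any width-$w$ data model. For disjoint feature sets $F_1,\dots,F_n$,
$$\sum_{i=1}^n\rho(F_i)=O\Big(D\sqrt{wn}\,\log\Big(2+\frac n{wD^2}\Big)\Big).$$
If their average rate is at least $\varepsilon\in(0,1]$, then
$$n=O\Big(\frac{wD^2}{\varepsilon^2}\log^2\frac2\varepsilon\Big).$$
The implied constants are absolute.

*Proof.* Take $(S,h)$ from Lemma 4.1. On every subcube, the score is a polynomial of degree at most $D$. By Fact 2.1, Theorem 5.2 applies with $A=8D$, which gives the first bound.

For the second, choose an integer $R\ge4$ with $R=O(\log(2/\varepsilon))$ and $12R2^{-R}\le\varepsilon/2$. Averaging (3) gives $\varepsilon n\le10RA\sqrt{wn}+\varepsilon n/2$. Therefore
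$$n\le400R^2A^2w/\varepsilon^2.\tag{4}$$
$\square$

Taking singletons bounds the number of features of rate at least $\varepsilon$. With Theorem 3.2(1), the maximum number is $\Theta(wD^2)$ for each fixed small $\varepsilon$.

The theorem also applies to multi-feature sensitivity. Suppose a uniformly random set of $m$ out of $d$ features has expected rate at least $\varepsilon$. Then some $\lfloor d/m\rfloor$ disjoint sets have average rate at least $\varepsilon$, and so $m=\Omega\big(\varepsilon^2d/(wD^2\log^2(2/\varepsilon))\big)$.

## 6 Extension to Multi-class Ensembles

With $C\ge2$ classes, each class $c\in\{0,\dots,C-1\}$ has a score $p_c$ that is a sum of trees. The label is the smallest class of maximum score. Definition 3.1 and Lemma 4.1 carry over unchanged, and Theorem 5.2 allows any set of labels.

**Theorem 6.1.** Under any width-$w$ data model, the number of features of rate at least $\varepsilon$ is

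1. $O\big(wC^4D^2\varepsilon^{-2}\log^2(2/\varepsilon)\big)$ for trees of depth at most $D$;
2. $O\big(wC^2\log C\cdot\varepsilon^{-2}\log^2(2/\varepsilon)\big)$ for stumps.

For stumps and $\varepsilon$ below an absolute constant, the number can be $\Omega(wC^2/\varepsilon^2)$.

*Proof.* By the derivation of (4), it suffices to bound $A$. The label is determined by the signs of the $\binom C2$ polynomials $p_c-p_{c'}$ with $c<c'$. Fact 2.1 and a union bound give $A\le4C^2D$. For stumps, each class occupies an intersection of $C-1$ halfspaces of the cube. Fact 2.2 and a union bound give $A=O(C\sqrt{\log C})$.

For the lower bound, take the data model of Theorem 3.2(1), with $C-1$ in place of $D$. Use the affine scores
$$p_c=\sum_{0\le j<c}\Big(V-r-j-\tfrac12\Big).$$
The label is $V-r$ clipped to $\{0,\dots,C-1\}$. It changes at the same $C-1$ steps of $V$ as in that proof, so the same calculation applies. $\square$

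## 7 Conclusion

Under a product of marginals with any number of width-$w$ cavities removed, a depth-$D$ ensemble can be frequently sensitive to about $wD^2$ features and no more. The bounds concern this data model, which may differ from the true distribution. We have not optimized their constants.

Two gaps remain. For $D\ge2$, we do not know whether the factor $\log^2(2/\varepsilon)$ in Theorem 5.3 is needed. For deeper multi-class ensembles, we have not determined the dependence on the number of classes.
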